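\documentclass[a4paper,11pt,abstract=on,parskip=half]{scrartcl}

\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}(\RR^d)}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}

\title{A Short Proof of the Error Bounds for Simple Free-Support
Wasserstein Barycenter Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The reference and pairwise algorithms approximate a Wasserstein-$p$ barycenter
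of $N$ discrete measures using only two-marginal optimal transport.
Von Lindheim proved that their relative errors are at most $N$ and $2$,
respectively, for $p=1,2$.
We derive these bounds in a few lines from one estimate, which controls the
barycenter cost when every point of a measure is replaced by a probability
measure.
Applied to an input measure, it shows that the algorithms do not increase the
cost.
Applied to the barycenter, it shows that the inputs cost at most twice the
optimum on average.
The proof needs no multi-marginal coupling and no knowledge about optimal
barycenters, and it extends to $1<p<2$.
The same estimate gives a short proof of sharpness and shows that, for $p=2$,
the constant $2$ is optimal for every fixed $N\geq 2$ and all weights.
\end{abstract}

\section{Introduction}

Wasserstein barycenters \cite{AC11} are a standard way of averaging probability
measures in imaging, statistics and machine learning.
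For discrete inputs, they can be found in polynomial time if the dimension is
fixed \cite{AB21,WRK26}, but the general problem is NP-hard \cite{AB22}.
It is therefore natural to ask for approximations of guaranteed quality.

One family of methods solves a linear program over a set of candidate support
points.
For $p=2$, it includes the $2$-approximation of Borgwardt \cite{B17} and the
approximation scheme of Wang and Xie \cite{WX25}.
Another family alternates between computing transport plans and moving the
support points \cite{CD14,ABCM16,TDG25}.
Von Lindheim \cite{vL22} analyzed a single step of this iteration for $p=1,2$.
His main result \cite[Cor.~4.5]{vL22} bounds the relative error by
$1/\lambda_j$ if the step starts from an input measure of weight $\lambda_j$.
The bound improves to $2$ if the $N$ possible outputs are mixed, and to $2$ in
expectation if one of them is drawn at random.

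The proof in \cite{vL22} combines the following ingredients:
\begin{itemize}
\item the discreteness of optimal barycenters, which comes from multi-marginal
optimal transport (Thm.~2.1),
\item a lower bound on the cost of a discrete measure, obtained by gluing $N$
plans, applying variance identities or the triangle inequality to each
$N$-tuple, and passing to two-fold marginals (Lem.~4.1, Prop.~4.2),
\item error bounds for the input measures and for their mixture (Prop.~4.3), and
\item a separate proof that the step does not increase the cost (Prop.~4.4).
\end{itemize}
For $p=2$, the bounds for the input measures can also be deduced from the
equivalence with the multi-marginal problem \cite[Sec.~3]{vL22mot}, or from the
nonnegative curvature of the Wasserstein space together with
\cite[Thm.~3.2]{ALP20}.
These deductions are brief, but only once the respective theory is in place.

Our observation is that the lower bound and the descent property are two cases
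of the same statement, provided that a point may be replaced by a
\emph{measure} and not just by another point.
The algorithm replaces each point of an input measure by the center of its
targets.
In the opposite direction, replacing each point of an arbitrary measure by its
targets in the $j$-th input gives back that input.
One estimate with a two-line proof covers both replacements.
It makes the discreteness theorem, the $N$-fold coupling, the variance
identities and the analysis of the mixture of the inputs unnecessary.

Several ideas used below are not ours.
From \cite{vL22} we keep the comparison of the output with the starting measure
and the last line of the argument, which extracts the bound $1/\lambda_j$.
Moving the atoms of an optimal barycenter onto input points is also the idea
behind the guarantees in \cite{B17,WX25}.
There it is used for $p=2$, where each atom is the centroid of one point from
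every input \cite{ABM16}.
The Euclidean inequality that we need is classical \cite{vBE65}, and the
principle that conditional resampling at most doubles a squared error is
familiar from estimation theory \cite{BM18}.

Section~\ref{sec:bary} fixes the notation, and Section~\ref{sec:algorithms}
recalls the algorithms.
The error bounds and their sharpness are proved in Section~\ref{sec:analysis}.
Section~\ref{sec:conclusion} concludes.

\section{Wasserstein Barycenter Problem}\label{sec:bary}

Let $\Vert\cdot\Vert$ be the Euclidean norm, $\delta(y)$ the Dirac measure at
$y$, and $\PP$ the set of Borel probability measures on $\RR^d$.
For $\alpha,\beta\in\PP$, we write $\Pi(\alpha,\beta)$ for the set of transport
plans from $\alpha$ to $\beta$.
For $p\geq 1$, set
\[
\W_p^p(\alpha,\beta)\coloneqq
\min_{\pi\in\Pi(\alpha,\beta)}\int\Vert x-x'\Vert^p\dx\pi(x,x'),
\qquad
D(\alpha,\beta)\coloneqq\iint\Vert x-x'\Vert^p\dx\alpha(x)\dx\beta(x').
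\]
The value $+\infty$ is allowed, and the minimum is always attained
\cite[Thm.~4.1]{V09}.
The quantity $D(\alpha,\beta)$ is the cost of the product plan
$\alpha\otimes\beta$, so it is \emph{linear in each argument}.
We abbreviate $D(y,\beta)\coloneqq D(\delta(y),\beta)$.

The inputs are $N\geq 2$ finitely supported measures $\mu^1,\dots,\mu^N\in\PP$
and weights $\lambda_1,\dots,\lambda_N>0$ with sum one.
A \emph{barycenter} is a minimizer $\hat\nu$ of
\[
\Psi_p(\nu)\coloneqq\sum_{i=1}^N\lambda_i\W_p^p(\nu,\mu^i),\qquad \nu\in\PP.
\]
The function $\Psi_p$ is convex, because a mixture of plans with second marginal
$\mu^i$ again has second marginal $\mu^i$.

\section{Algorithms for Barycenter Approximation}\label{sec:algorithms}

We describe the algorithms of \cite{vL22} in the notation that the proof will
use.

\subsection{Motivation}

The cost $\Psi_p(\nu)$ can be split among the points of $\nu$ by recording where
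their mass is sent.

\begin{definition}\label{def:targets}
Given $\nu\in\PP$, fix optimal plans $\pi^i\in\Pi(\nu,\mu^i)$, $i=1,\dots,N$.
Let $\pi^i_y$ be the conditional distribution of the second coordinate under
$\pi^i$, given that the first one equals $y$.
The \emph{target measure} of $y$ is
\[
\rho_y\coloneqq\sum_{i=1}^N\lambda_i\pi^i_y.
\]
\end{definition}

Each $\pi^i_y$ is a probability measure on the finite set $\supp(\mu^i)$.
For discrete $\nu$, it is the normalized row of the matrix $\pi^i$ belonging to
$y$.
As $\pi^i$ has second marginal $\mu^i$ and is optimal, we have
\begin{equation}\label{eq:split}
\mu^i=\int\pi^i_y\dx\nu(y),
\qquad
\Psi_p(\nu)=\int D(y,\rho_y)\dx\nu(y).
\end{equation}
The second formula suggests moving each $y$ to a minimizer of $D(\cdot,\rho_y)$.

\subsection{Reference Algorithm}

Select an index $j$, and denote by $\rho^j_y$ the target measures for
$\nu=\mu^j$.
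Given an accuracy $\varepsilon\geq 0$, the reference algorithm
\cite[Algs.~1, 2]{vL22} finds for every $y\in\supp(\mu^j)$ a point $m^j(y)$ with
\begin{equation}\label{eq:center}
D(m^j(y),\rho^j_y)\leq(1+\varepsilon)\min_{m\in\RR^d}D(m,\rho^j_y)
\end{equation}
and returns
\[
\tilde\nu^j\coloneqq\int\delta(m^j(y))\dx\mu^j(y).
\]
For $p=2$, the point $m^j(y)$ is the mean of $\rho^j_y$, and $\varepsilon=0$.
For $p=1$, it is an approximate geometric median.
The randomized version returns $\tilde\nu^J$, where $J=j$ with probability
$\lambda_j$.

\subsection{Pairwise Algorithm}

The pairwise algorithm \cite[Algs.~3, 4]{vL22} computes one optimal plan for
each pair of inputs and uses its transpose, which is optimal as well, for the
reverse direction.
From these plans, it forms $\tilde\nu^1,\dots,\tilde\nu^N$ and returns
\[
\tilde\nu\coloneqq\sum_{j=1}^N\lambda_j\tilde\nu^j.
\]
Everything below holds for any choice of optimal plans and of points satisfying
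\eqref{eq:center}.

\section{Analysis}\label{sec:analysis}

The geometry of $\RR^d$ and the value of $p$ enter the error bounds only through
the following classical inequality.

\begin{lemma}\label{lem:two}
Let $p\in\{1,2\}$, $y\in\RR^d$, and let $\rho\in\PP$ be finitely supported.
Then
\[
D(\rho,\rho)\leq 2D(y,\rho).
\]
\end{lemma}
\begin{proof}
By translation, assume $y=0$.
For $p=1$, integrate $\Vert x-x'\Vert\leq\Vert x\Vert+\Vert x'\Vert$.
For $p=2$, expanding the square gives
$D(\rho,\rho)=2D(0,\rho)-2\Vert\int x\dx\rho(x)\Vert^2$.
\end{proof}

The next estimate bounds the cost after each point $y$ of $\nu$ has been
replaced by a measure $\alpha_y$.

\begin{proposition}\label{prop:replace}
Let $\nu\in\PP$ have target measures $\rho_y$.
Then every measurable family of measures $\alpha_y\in\PP$ satisfies
\[
\Psi_p\Big(\int\alpha_y\dx\nu(y)\Big)\leq\int D(\alpha_y,\rho_y)\dx\nu(y).
\]
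\end{proposition}
\begin{proof}
By \eqref{eq:split}, the measure $\int\alpha_y\otimes\pi^i_y\dx\nu(y)$ is a plan
from $\int\alpha_y\dx\nu(y)$ to $\mu^i$.
Its cost is $\int D(\alpha_y,\pi^i_y)\dx\nu(y)$.
Multiply by $\lambda_i$ and sum over $i$.
\end{proof}

Two applications of this estimate give the error bounds.
Taking $\nu=\hat\nu$ in the following theorem yields all assertions of
\cite[Cor.~4.5]{vL22}.

\begin{theorem}\label{thm:main}
Let $p\in\{1,2\}$.
For every $\nu\in\PP$, the following hold:
\begin{enumerate}[(i)]
\item The reference algorithm satisfies
\[
\Psi_p(\tilde\nu^j)\leq\frac{1+\varepsilon}{\lambda_j}\,\Psi_p(\nu),
\qquad j=1,\dots,N.
\]
\item The pairwise and the randomized reference algorithm satisfy
\[
\Psi_p(\tilde\nu)\leq\E[\Psi_p(\tilde\nu^J)]\leq 2(1+\varepsilon)\,\Psi_p(\nu).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
First apply Proposition~\ref{prop:replace} to $\mu^j$ with
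$\alpha_y=\delta(m^j(y))$.
Since $m=y$ is admissible in \eqref{eq:center},
\begin{equation}\label{eq:forward}
\Psi_p(\tilde\nu^j)
\leq\int D(m^j(y),\rho^j_y)\dx\mu^j(y)
\leq(1+\varepsilon)\int D(y,\rho^j_y)\dx\mu^j(y)
=(1+\varepsilon)\Psi_p(\mu^j).
\end{equation}
Then apply it to $\nu$ with $\alpha_y=\pi^j_y$, which turns $\nu$ into $\mu^j$
by \eqref{eq:split}.
Averaging over $j$ and using $\sum_j\lambda_j\pi^j_y=\rho_y$ and
Lemma~\ref{lem:two}, we get
\begin{equation}\label{eq:backward}
\sum_{j=1}^N\lambda_j\Psi_p(\mu^j)
\leq\int D(\rho_y,\rho_y)\dx\nu(y)
\leq 2\int D(y,\rho_y)\dx\nu(y)
=2\Psi_p(\nu).
\end{equation}
These two lines and the convexity of $\Psi_p$ prove (ii).

The left-hand side of \eqref{eq:backward} is the sum of all entries of the
nonnegative matrix $(\lambda_i\lambda_k\W_p^p(\mu^i,\mu^k))_{i,k}$.
Its $j$-th row and its $j$-th column each sum to $\lambda_j\Psi_p(\mu^j)$, and
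their common entry is zero.
Hence $\lambda_j\Psi_p(\mu^j)\leq\Psi_p(\nu)$, and \eqref{eq:forward} gives (i).
\end{proof}

This completes the proof of the main result.
The rest of the section treats the complementary results of \cite{vL22} and
an extension.

\begin{remark}\label{rem:adapted}
The problem-specific bounds of \cite[Rem.~4.6]{vL22} are intermediate terms of
the proof.
Suppose that the inputs are not all equal, and set
\[
L\coloneqq\sum_{i<j}\lambda_i\lambda_j\W_p^p(\mu^i,\mu^j),
\qquad
U\coloneqq\sum_{j=1}^N\lambda_j\int D(m^j(y),\rho^j_y)\dx\mu^j(y).
\]
Inequality \eqref{eq:backward} reads $L\leq\Psi_p(\nu)$, which is the lower
bound \cite[Prop.~4.2]{vL22}.
Moreover, \eqref{eq:forward} and convexity give
$\Psi_p(\tilde\nu)\leq U\leq 2(1+\varepsilon)L$.
So the computable number $\eta\coloneqq U/L$ bounds the relative error
$\Psi_p(\tilde\nu)/\Psi_p(\hat\nu)$.
For $p=2$, the mean $m$ of a measure $\rho$ satisfies
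$D(m,\rho)=D(y,\rho)-\Vert m-y\Vert^2$, and therefore
\[
\eta=2-\frac1L\sum_{j=1}^N\lambda_j\int\Vert m^j(y)-y\Vert^2\dx\mu^j(y).
\]
\end{remark}

\begin{remark}\label{rem:p}
Theorem~\ref{thm:main} also holds for $1<p<2$, which answers a question from the
conclusion of \cite{vL22} in this range.
Only Lemma~\ref{lem:two} has to be extended, and this is done by the Fourier
argument of von Bahr and Esseen \cite{vBE65}.
There is a constant $C=C(d,p)>0$ with
\[
\Vert z\Vert^p
=C\int_{\RR^d}\frac{1-\cos\langle\xi,z\rangle}{\Vert\xi\Vert^{d+p}}\dx\xi,
\]
since the integral is finite, positive for $z\neq0$, rotation invariant and
$p$-homogeneous in $z$.
With $\varphi(\xi)\coloneqq\int e^{\mathrm i\langle\xi,x-y\rangle}\dx\rho(x)$,
it follows that
\[
2D(y,\rho)-D(\rho,\rho)
=C\int_{\RR^d}
\frac{2(1-\operatorname{Re}\varphi)-(1-|\varphi|^2)}{\Vert\xi\Vert^{d+p}}\dx\xi
=C\int_{\RR^d}\frac{|1-\varphi|^2}{\Vert\xi\Vert^{d+p}}\dx\xi\geq 0.
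\]
\end{remark}

We turn to sharpness.
For $n=1$, the measures below are a translate of the example in
\cite[Prop.~4.7]{vL22}.
A separate computation for each algorithm can be avoided, because $\Psi_p$
agrees with one linear functional on all the measures involved.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $\varepsilon=0$, $n\geq 1$ and
\[
\mu^1\coloneqq\frac1n\sum_{k=1}^n\delta(2k-1),
\qquad
\mu^2=\dots=\mu^N\coloneqq\frac1{2n}\sum_{k=1}^n\big(\delta(2k-2)+\delta(2k)\big).
\]
\begin{enumerate}[(i)]
\item For $p=2$ and arbitrary weights,
\[
\frac{\Psi_2(\tilde\nu^1)}{\Psi_2(\hat\nu)}=\frac1{\lambda_1},
\qquad
\frac{\Psi_2(\tilde\nu)}{\Psi_2(\hat\nu)}
=\frac{\E[\Psi_2(\tilde\nu^J)]}{\Psi_2(\hat\nu)}=2-\frac{\lambda_1}{n}.
\]
\item For $p=1$ and $\lambda_1\leq\frac12$,
\[
\frac{\Psi_1(\tilde\nu^1)}{\Psi_1(\hat\nu)}=\frac1{\lambda_1}-1,
\qquad
\frac{\Psi_1(\tilde\nu)}{\Psi_1(\hat\nu)}
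=\frac{\E[\Psi_1(\tilde\nu^J)]}{\Psi_1(\hat\nu)}=2(1-\lambda_1).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $r(y)\in[0,1]$ be the distance from $y$ to the odd integers.
Its distance to the even integers is $1-r(y)$, so every $\nu$ satisfies
\begin{equation}\label{eq:linear}
\Psi_p(\nu)\geq\int f\dx\nu,
\qquad
f\coloneqq\lambda_1r^p+(1-\lambda_1)(1-r)^p.
\end{equation}
The minimum $f_*$ of $f$ equals $\lambda_1(1-\lambda_1)$ in case (i) and
$\lambda_1$ in case (ii).
If it is attained at $r=t$, then moving the two halves of each atom of $\mu^1$
by $\pm t$ gives a measure of cost at most $f_*$.
Thus $\Psi_p(\hat\nu)=f_*$.

The only optimal plan between equal measures is the identity.
A plan from $\mu^1$ to $\mu^2$ costs at least $1$, with equality exactly if all
mass moves between adjacent integers.
Going from left to right, the marginals then force each atom of $\mu^1$ to be
split equally between its two neighbors.
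Hence, for $y\in\supp(\mu^j)\setminus\{0,2n\}$, the measure $\rho^j_y$ is
symmetric about $y$ and has an atom there.
This gives $m^j(y)=y$, and $D(y,\rho^j_y)=f(y)$, which is $1-\lambda_1$ for odd
$y$ and $\lambda_1$ for even $y$.
For $y=0$, we have $\rho^j_0=\lambda_1\delta(1)+(1-\lambda_1)\delta(0)$.
The function $D(\cdot,\rho^j_0)$ has all its minimizers in $[0,1]$, where it
equals $f$, so $f(m^j(0))=f_*$.
The point $y=2n$ is symmetric.

In all cases, $D(m^j(y),\rho^j_y)=f(m^j(y))$.
By the first inequality in \eqref{eq:forward}, equality holds in
\eqref{eq:linear} for every $\tilde\nu^j$, and by convexity also for
$\tilde\nu$.
Consequently,
\[
\Psi_p(\tilde\nu^1)=1-\lambda_1,
\qquad
\Psi_p(\tilde\nu^j)=\Big(1-\frac1n\Big)\lambda_1+\frac{f_*}{n}\quad(j\geq2),
\qquad
\Psi_p(\tilde\nu)=\sum_{j=1}^N\lambda_j\Psi_p(\tilde\nu^j).
\]
Dividing by $f_*$ gives the claims.
\end{proof}

\begin{remark}
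Letting $n\to\infty$ in (i) shows that, for $p=2$, none of the constants in
Theorem~\ref{thm:main} can be lowered for any fixed $N$ and weights.
The choice $n=1$ and $\lambda_i=1/N$ gives \cite[Prop.~4.7]{vL22}, apart from a
misprint.
Part (iv) there states the ratio $2-1/N$ for the pairwise algorithm with $p=1$,
whereas its proof arrives at $2(1-1/N)$, as we do.
No larger ratio is possible for uniform weights and $\varepsilon=0$.
Indeed, convexity, \eqref{eq:forward} and the triangle inequality for $\W_1$
yield
\[
\Psi_1(\tilde\nu)
\leq\frac1{N^2}\sum_{i\neq j}\big(\W_1(\mu^i,\hat\nu)+\W_1(\hat\nu,\mu^j)\big)
=2\Big(1-\frac1N\Big)\Psi_1(\hat\nu).
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The guarantees for the reference and pairwise algorithms follow from one
replacement estimate, used once to pass from an input to the output and once to
pass from the barycenter to an input.
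The factor $2$ is the one in the inequality $D(\rho,\rho)\leq 2D(y,\rho)$, which
is valid for $1\leq p\leq 2$.
For $p>2$, this inequality fails, as $\rho=\frac12(\delta(-1)+\delta(1))$ and
$y=0$ show.
We have not determined the worst-case errors of the algorithms in that range.

\end{document}
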